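\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,booktabs,hyperref,algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Low-Rank Convex Optimization via\\ Gradient Descent from a Small Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Low-Rank Convex Optimization} one is given a convex function $f$ of a matrix and seeks a matrix of small rank that is as good as an unknown target of rank $r$. The rank that can be guaranteed depends on the restricted condition number $\kappa$. Unregularized local methods have bad local minima up to rank $\Theta(\kappa^2r)$, and the known ways around them are greedy selection and explicit regularization. We show that a small initialization is enough. Gradient descent on $f(UV^\top)$, started near zero and subject to a tiny multiplicative perturbation, reaches the target value in polynomially many steps while its numerical rank is still $\wt O(\kappa r)$. This holds for every $\kappa$, and for all factors with at least that many columns. The only further requirement is that the leading singular values of either $\nabla f(0)$ or the starting point be separated. The rank bound is tight up to the logarithmic factors. It gives a quantitative form of the conjecture that gradient descent learns greedily in rank, for which earlier guarantees required nearly isometric quadratic losses. In particular, overparameterized gradient descent recovers any $m\times n$ matrix of rank $r$ from $\wt O((m+n)r)$ Gaussian measurements, however ill-conditioned the matrix is. We also show that if columns are added one at a time with a line search, rank $\lceil4\kappa r\rceil$ suffices, with no error and no logarithm.
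\end{abstract}

\section{Introduction}

\emph{Low-Rank Convex Optimization} is the matrix counterpart of sparse convex optimization. The input is a convex function $f:\R^{m\times n}\to\R$ and an accuracy $\epsilon>0$. The output should be a matrix $X$ of small rank with $f(X)\le f(X^*)+\epsilon$, where $X^*$ is an unknown target of rank $r$. Matrix sensing and reduced-rank regression are examples. The problem is intractable in general, so guarantees are stated in terms of the \emph{restricted condition number} $\kappa$, which compares the smoothness and the strong convexity of $f$ along low-rank directions.

\paragraph{Local Search and Regularization}
For sparse vectors, Axiotis and Sviridenko \cite{AS20} showed that local search by single swaps can get stuck unless the sparsity is relaxed by a factor $\Omega(\kappa^2)$. They brought the factor down to $O(\kappa)$ by adding a regularizer that adapts during the run, and they conjectured that the exponent of $\kappa$ cannot be lowered further. Lin, Mirrokni and Woodruff \cite{LMW26} confirmed this under a Small-Set Expansion hypothesis.

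The algorithmic picture for matrices is similar. Greedy rank-one updates give rank $O(\kappa r\log\frac1\epsilon)$ and local search gives $O(\kappa^2r)$ \cite{SGS11,AS21}. Adaptive regularization gives $O(r(\kappa+\log\frac1\epsilon))$ \cite{AS22}. In practice, however, the usual method is to write $X=UV^\top$ and run gradient descent on the factors. This is again a local search, and it has the same quadratic obstacle. For symmetric factorizations, Zhang \cite{Zha22} proved that spurious local minima disappear once the number of columns exceeds $\frac14(\kappa-1)^2r$, and that order $\kappa^2$ columns are needed for this. It is natural to ask whether gradient descent, too, must be regularized in order to get below $\kappa^2r$.

\paragraph{Implicit Regularization}
Experiments indicate that gradient descent prefers low rank by itself if it starts close to zero \cite{GWB17,ACHL19}. Li, Luo and Lyu \cite{LLL21} proposed the explanation that it moves from saddle to saddle and gains one rank at a time, like a greedy algorithm. They proved this under assumptions on the trajectory, without a bound on the rank needed to reach a given loss. Guarantees with no such assumptions are known for matrix sensing \cite{LMZ18,SS21,JLL23,SSX23}. They require a restricted isometry constant of order at most $1/\sqrt r$, that is, $\kappa=1+O(1/\sqrt r)$, and they deteriorate with the ratio of the extreme nonzero singular values of $X^*$. The proofs compare the trajectory with the one for $\frac12\|X-X^*\|_F^2$. For larger $\kappa$ this comparison is not available, since the first directions to be learned may be orthogonal to $X^*$.

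\subsection{Our work}

We prove that a small initialization does the work of the regularizer. Write $W=\binom UV$ and $F(W)=f(UV^\top)$, and consider the iteration
\[
W\leftarrow W-\eta\nabla F(W)+\nu\,\Xi W ,
\]
where $\Xi$ is a fresh square Gaussian matrix and $\nu$ is tiny. The last term only serves to put the iterates in general position. It does not change the rank of $W$, and its total contribution to the objective is negligible.

Theorem~\ref{thm:main} says that from a small starting point this iteration reaches the value $f(X^*)+\epsilon$, and that until then its iterates have numerical rank
\[
O(\kappa r\log^3N).
\]
Here $N$ bounds the dimensions, $1/\epsilon$ and the scale of the data. The theorem has two readings.
\begin{itemize}
\item With $\wt O(\kappa r)$ columns, gradient descent succeeds, although the landscape may contain bad local minima up to $\Omega(\kappa^2r)$ columns.
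\item With arbitrarily many columns, gradient descent effectively uses only $\wt O(\kappa r)$ of them before it has matched every matrix of rank $r$. The algorithm is not told $r$.
\end{itemize}
Some tie-breaking is necessary for the second reading. For $f(X)=\frac12\|X-I\|_F^2$ and factors proportional to $I$, all directions grow together. We assume that the leading singular values of $\nabla f(0)$ differ by at least $1/N$, which holds with high probability after a small random change of the linear term of $f$. Alternatively, one can start from factors whose singular values are separated, and then nothing more is assumed about $f$.

Our second result, Theorem~\ref{thm:stair}, concerns the rank-incremental method. It adds one column with a line search and then descends to an arbitrary first-order stationary point. We show that it attains $f(X)\le f(X^*)$ at rank $\lceil4\kappa r\rceil$.

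Section~\ref{sec:lower} shows that the linear dependence on $\kappa r$ in Theorem~\ref{thm:main} is necessary, and that no such result holds from an arbitrary starting point.

\subsection{Comparison to previous work}

\paragraph{Low-Rank Optimization}
Table~\ref{tab} lists the rank guarantees. As far as we know, Theorem~\ref{thm:main} is the first bound below $\kappa^2r$ for unregularized gradient descent at a fixed width. It matches the purpose-built algorithm of \cite{AS22} up to logarithms. Theorem~\ref{thm:stair} has no dependence on $\epsilon$ at all, but it counts stages and assumes exact stationary points.

\begin{table}[h]
\caption{Rank sufficient to match a target of rank $r$.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Method & Rank & Reference\\
\midrule
Greedy & $O(\kappa r\log\frac1\epsilon)$ & \cite{AS21}\\
Local search & $O(\kappa^2r)$ & \cite{AS21}\\
Adaptive regularization & $O(r(\kappa+\log\frac1\epsilon))$ & \cite{AS22}\\
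Symmetric factorization, any start & $O(\kappa^2r)$ & \cite{Zha22}\\
Gradient descent, small start & $O(\kappa r\log^3N)$ & Theorem~\ref{thm:main}\\
Rank-incremental descent & $\lceil4\kappa r\rceil$ & Theorem~\ref{thm:stair}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Matrix Recovery}
The analyses of overparameterized gradient descent in \cite{LMZ18,SS21,SSX23} need at least order $(m+n)r^2$ Gaussian measurements, multiplied by a power of the condition number of $X^*$. St\"oger and Zhu \cite{SZ24} obtain a linear dependence on $r$ using the exact rank and a spectral initialization. Corollary~\ref{cor:sensing} needs $\wt O((m+n)r)$ measurements, does not depend on the spectrum of $X^*$, and allows any overparameterization. Those works, on the other hand, need no perturbation and give much better running times.

\paragraph{Techniques}
Using noise to leave saddle points, and the principle that a slowly improving trajectory stays localized, come from \cite{JGN17,JNJ18}. The decrease per saddle given by those general results depends on the norm of the factors and on higher derivatives, and is too small for a rank bound. We use convexity of $f$ to obtain, up to logarithms, the decrease of a full greedy step. We also use the near conservation of $U^\top U-V^\top V$ \cite{DHL18}. The saddle-to-saddle picture that guides the proof is that of \cite{LLL21}, but we never have to identify the saddles.

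\paragraph{Runtime discussion}
The number of steps is polynomial in $N$, in exact arithmetic. The starting point has size $e^{-\mathrm{poly}(N)}$. Our exponents and constants are very large, and were chosen to make the inequalities easy to check. We make no claim for $\nu=0$ or for the symmetric factorization $UU^\top$.

\section{Preliminaries}
\subsection{Definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. Logarithms are natural. Let $\vol_k(A)=\sigma_1(A)\cdots\sigma_k(A)$. We use three standard facts \cite{HJ91}:
\[
\sigma_j(AB)\le\|A\|\sigma_j(B),\qquad \vol_k(AB)\le\vol_k(A)\vol_k(B),\qquad \sigma_j(A+B)\ge\sigma_{j+\rank B}(A).
\]

\begin{definition}[Restricted Condition Number]
For a convex differentiable $f$, let $\rho_k^+$ be the smallest and $\rho_k^-$ the largest number such that
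\[
\frac{\rho_k^-}2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac{\rho_k^+}2\|Y-X\|_F^2
\]
whenever $\rank(Y-X)\le k$. For target rank $r\geq1$ and output rank $s$, we fix numbers $\rho^+\ge\rho_1^+$ and $0<\rho^-\le\rho_{s+r}^-$, and set $\kappa=\rho^+/\rho^-$.
\end{definition}

Only smoothness in rank-one directions enters $\kappa$. The next lemma is standard.

\begin{lemma}\label{lem:smooth}
The gradient of $f$ is $\min\{m,n\}\rho^+$-Lipschitz in the Frobenius norm. For all $X,Y$,
\[
\|\nabla f(Y)-\nabla f(X)\|^2\le2\rho^+\big(f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\big).
\]
\end{lemma}
\begin{proof}
Let $k=\min\{m,n\}$ and split $Y-X$ into $k$ orthogonal terms $Z_i$ of rank at most one. Then $f(Y)\le\frac1k\sum_if(X+kZ_i)$ gives $\rho_k^+\le k\rho^+$, which for convex $f$ is the first claim. The function $f-\langle\nabla f(X),\cdot\rangle$ is minimized at $X$. A rank-one step from $Y$ lowers it by at least $\|\nabla f(Y)-\nabla f(X)\|^2/(2\rho^+)$, which is the second claim.
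\end{proof}

For $W=\binom UV\in\R^{(m+n)\times d}$ we call $d$ the \emph{width}, and define
\[
X=UV^\top,\qquad F(W)=f(X),\qquad G(W)=-\begin{pmatrix}0&\nabla f(X)\\ \nabla f(X)^\top&0\end{pmatrix},\qquad B=U^\top U-V^\top V .
\]
Then $\nabla F(W)=-G(W)W$. For $j\le\min\{m,n\}$, the $j$-th largest eigenvalue of $G(W)$ is $\sigma_j(\nabla f(X))\ge0$. In particular the largest one is $\|G(W)\|$. For any other point $W'$, with product $X'$,
\begin{equation}\label{eq:lift}
\langle G(W),W'W'^\top\rangle=-2\langle\nabla f(X),X'\rangle .
\end{equation}

The following lemma controls a perturbed power iteration without assuming a spectral gap. The loss in the Rayleigh quotient is quadratic in the perturbation.

\begin{lemma}[Rayleigh quotients]\label{lem:ray}
Let $G$ be symmetric with largest eigenvalue $\lambda=\|G\|$, and let $R(y)=y^\top Gy/\|y\|^2$. Let $y_0\neq0$ and $y_{k+1}=(I+\eta(G+H_k))y_k$ for $0\le k<h$. Assume $\eta\lambda\le0.01$ and $\|H_k\|\le\zeta\le0.01\lambda$. Then
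\begin{equation}\label{eq:ray}
R(y_{k+1})\ge R(y_k)-2\eta\zeta^2,\qquad \|y_{k+1}\|\ge\big(1+\eta(R(y_k)-\zeta)\big)\|y_k\| .
\end{equation}
If also $2\eta\zeta^2h\le0.01\lambda$, the following hold.
\begin{enumerate}
\item[(a)] If $R(y_0)=\lambda$, then $R(y_k)\ge0.99\lambda$ for all $k$, and each step multiplies the norm by at least $e^{0.9\eta\lambda}$.
\item[(b)] If $R(y_k)>\lambda/2$, then each step from $k$ on multiplies the norm by at least $e^{0.4\eta\lambda}$.
\item[(c)] If $R(y_k)\le\lambda/2$, then step $k$ multiplies the norm by at most $e^{0.6\eta\lambda}$. Every step multiplies it by at least $e^{-2\eta\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=y_k$ be a unit vector and $y'=y_{k+1}$. Put $R=R(y)$, $S=G-RI$ and $z=Sy+H_ky$. Then $y'=(1+\eta R)y+\eta z$, $y^\top Sy=0$ and $\eta\|S\|\le0.02$. Therefore
\[
y'^\top Sy'=2\eta(1+\eta R)\langle z-H_ky,z\rangle+\eta^2z^\top Sz\ge\eta\big(1.9\|z\|^2-2.1\zeta\|z\|\big)\ge-\eta\zeta^2 .
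\]
Also $\|y'\|\ge\langle y,y'\rangle\ge1+\eta(R-\zeta)\ge0.98$. This proves \eqref{eq:ray}. Parts (a), (b) and the last claim of (c) follow from it. If $R\le\lambda/2$, then $\|y'\|^2\le1+1.02\eta\lambda+(1.01\eta\lambda)^2\le e^{1.2\eta\lambda}$.
\end{proof}

\subsection{Algorithms}
Algorithm~\ref{alg:gd} is the subject of Section~\ref{sec:gd}. We write $X^t,G^t,B^t$ for the quantities associated with $W^t$.

\begin{algorithm}[h]
\caption{Perturbed Gradient Descent}\label{alg:gd}
\begin{algorithmic}[1]
\STATE input: starting point $W^0$, step size $\eta$, noise level $\nu$, number of steps $T$
\FOR{$t=0,\dots,T-1$}
\STATE draw $\Xi^t\in\R^{(m+n)\times(m+n)}$ with independent standard Gaussian entries
\STATE $W^{t+1}\leftarrow M^tW^t$, where $M^t=I+\eta G^t+\nu\Xi^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:stair} is the subject of Section~\ref{sec:stair}. It is the scheme of \cite{JBAS10,UV15}, also known as the staircase method.

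\begin{algorithm}[h]
\caption{Rank-Incremental Descent}\label{alg:stair}
\begin{algorithmic}[1]
\STATE start with empty factors and $X_0=0$
\FOR{$j=0,\dots,s-1$}
\STATE let $(u,v)$ be a top singular pair of $-\nabla f(X_j)$, and let $c\ge0$ minimize $f(X_j+cuv^\top)$
\STATE append $\sqrt c\,u$ to $U$ and $\sqrt c\,v$ to $V$
\STATE move to any point with $\nabla F=0$ and no larger value, and set $X_{j+1}=UV^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Gradient Descent from a Small Initialization}\label{sec:gd}
\subsection{Overview and Main Theorem}

All singular values of $W$ start out tiny. We say that the $j$-th one \emph{arrives} when it first reaches a fixed, polynomially small threshold. The proof has two parts.

First, each arrival pays for itself. If the objective were to stall while a singular value is near the threshold, convexity would force $G$ to stay almost constant. The corresponding column would then undergo a power iteration and grow without bound. Quantitatively, the gap $f(X)-f(X^*)$ must shrink by a fraction $1/\wt O(\kappa r)$.

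Second, arrivals are far apart in time, so that no decrease is counted twice. The perturbation keeps the tiny columns in general position, and so a larger tiny singular value grows at least as fast as a smaller one. The separation created near the origin therefore survives all later saddles.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $N_0$ for which the following holds. Let $f$ be convex and differentiable, and let $N$ be an integer with
\[
N\ge\max\{N_0,\ m+n,\ \rho^+,\ 1/\rho^-,\ \|\nabla f(0)\|_F,\ 1/\epsilon\}.
\]
Suppose that $s=\lceil C\kappa r\log^3N\rceil\le\min\{m,n,d\}$. Run Algorithm~\ref{alg:gd} with $\eta=N^{-20}$, $\nu=N^{-400}$ and $T=N^{160}$, from any $W^0$ such that
\begin{equation}\label{eq:init}
\alpha^2\le\sigma_s(W^0)\le\sigma_1(W^0)\le\alpha,\qquad\alpha=\exp(-N^{130}).
\end{equation}
Assume at least one of the following:
\begin{enumerate}
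\item[(A)] $\sigma_j(\nabla f(0))-\sigma_{j+1}(\nabla f(0))\ge1/N$ for all $j<s$;
\item[(B)] $\sigma_j(W^0)\ge\exp(N^{126})\,\sigma_{j+1}(W^0)$ for all $j<s$.
\end{enumerate}
Then, with probability at least $1-1/N$, for every $X^*$ of rank at most $r$ there is a $t\le T$ such that
\[
f(X^t)\le f(X^*)+\epsilon
\]
and each of $X^0,\dots,X^t$ is within Frobenius distance $N^{-100}$ of a matrix of rank less than $s$. If $d=s$, then also $f(X^T)\le f(X^*)+2\epsilon$.
\end{theorem}

For $d\le N$, a standard Gaussian matrix scaled by $\alpha^{3/2}$ satisfies \eqref{eq:init} with high probability. A matrix with singular values $\alpha\exp(-jN^{126})$ satisfies both \eqref{eq:init} and (B), whatever $f$ is.

We use $N\ge N_0$ freely to absorb constants and logarithms. Set
\[
\ell=\log\frac1\nu,\qquad\tau=\nu^{100},\qquad\omega=N^{-200},\qquad E^t=f(X^t)-f(X^*),\qquad \D(t,t')=\sum_{k=t}^{t'-1}\eta\|G^kW^k\|_F^2 .
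\]
Let $t_*$ be the first step with $\sigma_s(W^t)\ge\tau/2$, or $T$ if there is none. Section~\ref{sec:generic} defines an event $\mathcal E$ of probability at least $1-1/N$. It does not depend on $X^*$, and it includes the bounds $\|\Xi^t\|\le N$. The rest of the argument is deterministic and takes place on $\mathcal E$.

By Lemma~\ref{lem:smooth}, on the ball $\|W\|_F\le N^2$ we have
\begin{equation}\label{eq:ball}
\|G(W)\|\le N^6,\qquad\|G(W)-G(W')\|\le N^4\|W-W'\|_F,\qquad\nabla F\text{ is $2N^6$-Lipschitz}.
\end{equation}
The first component collects routine estimates. Its proof is in Appendix~\ref{app:stable}.

\begin{lemma}[Stability]\label{lem:stable}
Let $\bar t\le T$ be such that $\sigma_{s+1}(W^t)\le\tau$ for all $t<\bar t$. Then for $t\le t'\le\bar t$,
\begin{gather*}
\|W^t\|_F\le N^2/4,\qquad\|B^t\|_F\le N^{-15},\qquad\D(0,t)\le2N^3,\\
F(W^{t'})\le F(W^t)-\tfrac12\D(t,t')+\omega,\qquad\|W^{t'}-W^t\|_F\le\sqrt{\eta(t'-t)\D(t,t')}+\omega .
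\end{gather*}
Each of these steps changes the logarithm of a nonzero singular value by at most $2N^{-14}$.
\end{lemma}

The lemma applies with $\bar t=t_*$. We will derive a contradiction from the assumption
\begin{equation}\label{eq:contra}
E^t>\epsilon\quad\text{for all }t\le t_*,
\end{equation}
which is in force in the next three lemmas and their proofs.

\begin{lemma}[Large gradient]\label{lem:large}
Let $t\le t_*$ and $\lambda>0$. If $\|G^t\|\le\lambda$ and $\|G^tW^t\|_F^2\le\lambda E^t/\sqrt s$, then $\lambda^2\ge\rho^-E^t/(8r)$. In particular $\lambda>N^{-2}$.
\end{lemma}

\begin{lemma}[Progress Lemma]\label{lem:progress}
Let $100\ell\le K\le N^{25}$ and $\lambda=\|G^t\|\ge N^{-2}$. Put
\[
\Delta=\frac{\lambda^2}{10^6\rho^+K^2},\qquad h=\left\lceil\frac{10K}{\eta\lambda}\right\rceil\le N^{48}.
\]
Suppose that $t+h\le t_*$, that $\|G^tW^t\|_F^2\le\lambda\Delta$, and that $W^t$ has a singular value in $[e^{-K},\tau]$. Then $\D(t,t+h)>\Delta$.
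\end{lemma}

\begin{lemma}[Separation of arrivals]\label{lem:sep}
For each $j\le s$ there is a first step $t_j\le t_*$ with $\sigma_j(W^{t_j})\ge\tau/2$. For $j<s$ we have $\sigma_{j+1}(W^{t_j})\le\exp(-N^{125})$.
\end{lemma}

The first two are proved in Section~\ref{sec:progress} and the third in Section~\ref{sec:sep}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=101\ell$ and $\theta=(16\cdot10^6K^2\kappa r)^{-1}$. Choose $C$ so that $s=\lceil21\theta^{-1}\log N\rceil$. Then $2\theta\le1/\sqrt s$ and $\theta\ge N^{-4}$.

Assume \eqref{eq:contra}. Let $t_j'$ be the last step before $t_j$ with $\sigma_j\le\tau/10$. On $[t_j',t_j]$ we have $\sigma_j\in[\tau/20,\tau]\subseteq[e^{-K},\tau]$. By Lemma~\ref{lem:sep} and the last sentence of Lemma~\ref{lem:stable}, $t_{j+1}'\ge t_j+N^{48}$. Write $E_j=E^{t_j'}$. We claim that
\begin{equation}\label{eq:pay}
\D(t_j',t_{j+1}')>\theta E_{j+1}\qquad\text{for all }j<s .
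\end{equation}

Suppose that \eqref{eq:pay} fails for some $j$. Between $t_j'$ and $t_j$ the value $\sigma_j$ grows by a factor of at least $5$. Since $\|M^k\|\le1+\eta\|G^k\|+\nu N$, this gives $\sum_{k=t_j'}^{t_j-1}\eta\|G^k\|\ge1$. By averaging, some $t\in[t_j',t_j)$ has $\lambda=\|G^t\|>0$ and
\[
\|G^tW^t\|_F^2\le\lambda\theta E_{j+1}.
\]
As $E^t\ge E_{j+1}-\omega\ge E_{j+1}/2$, Lemma~\ref{lem:large} applies. It gives $\lambda>N^{-2}$ and $\lambda^2\ge\rho^-E_{j+1}/(16r)$, so that $\Delta\ge\theta E_{j+1}$ in Lemma~\ref{lem:progress}. That lemma yields $\D(t,t+h)>\theta E_{j+1}$ with $t+h\le t_{j+1}'$. This contradiction proves \eqref{eq:pay}.

By Lemma~\ref{lem:stable} and \eqref{eq:pay}, $E_j\ge(1+\theta/2)E_{j+1}-\omega\ge e^{\theta/5}E_{j+1}$. Restricted strong convexity gives $f(X^*)\ge f(0)-N^3/2$, so $E_1\le N^3$. Hence
\[
E_s\le N^3e^{-(s-1)\theta/5}\le1/N\le\epsilon,
\]
contradicting \eqref{eq:contra}.

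So some $t\le t_*$ has $E^t\le\epsilon$. For $k\le t_*$ we have $\sigma_s(W^k)\le\tau$, and truncating $W^k$ to rank $s-1$ changes $X^k$ by at most $N\tau^2\le N^{-100}$. If $d=s$, Lemma~\ref{lem:stable} applies with $\bar t=T$ and gives $E^T\le\epsilon+\omega$.
\end{proof}

\subsection{General Position}\label{sec:generic}

We would like the noise at step $t$ to be independent of the later matrices $M^k$. It is not, because it influences the later gradients. We therefore compare with a run from which some tiny columns have been deleted.

Fix a measurable choice of singular value decompositions $W^t=\sum_i\sigma_iu_iq_i^\top$. For an interval $J$ of indices, let $W_J=\sum_{i\in J}\sigma_iu_iq_i^\top$. The \emph{reference run} for $(t,J)$ is
\[
\wt W^{t+1}=M^t(W^t-W_J),\qquad\wt W^{k+1}=\wt M^k\wt W^k,\qquad\wt M^k=I+\eta G(\wt W^k)+\nu\Xi^k\quad(k>t).
\]
For $h\ge1$ define
\[
\Psi=M^{t+h-1}\cdots M^{t+1},\qquad\wt\Psi=\wt M^{t+h-1}\cdots\wt M^{t+1},
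\]
and let $\Pi$ be the projection onto the orthogonal complement of the column space of $\wt W^{t+h}$.

\begin{definition}
The event $\mathcal E$ is that $\|\Xi^t\|\le N$ for all $t<T$, and that
\begin{equation}\label{eq:generic}
\vol_k(AM^tQ)\ge\nu^{2k}\vol_k(A)
\end{equation}
for all $t,h$ with $t+h\le T$, all $J$, all $k\le|J|$, and both $A=\wt\Psi$ and $A=\Pi\wt\Psi$. Here the columns of $Q$ are the first $k$ of the vectors $u_i$, $i\in J$.
\end{definition}

\begin{lemma}
$\Pr[\mathcal E]\ge1-1/N$.
\end{lemma}
\begin{proof}
The Gaussian tail bound $\Pr[\|\Xi^t\|>2\sqrt{m+n}+x]\le e^{-x^2/2}$ handles the first requirement.

For \eqref{eq:generic}, condition on $W^t$. The matrix $A$ is a function of $\Xi^t(W^t-W_J)$ and of the later noise. The columns of $W^t-W_J$ are orthogonal to those of $Q$, so $A$ is independent of $\Xi^tQ$. Let $Y$ consist of $k$ top right singular vectors of $A$. Then $\vol_k(AM^tQ)\ge\vol_k(A)\,|\det(Y^\top M^tQ)|$.

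Given $A$, the matrix $Y^\top M^tQ$ is a fixed matrix plus $\nu$ times a standard Gaussian $k\times k$ matrix. Each of its columns has distance at least $\nu^2$ from the span of the previous ones, except with probability at most $\nu$. So \eqref{eq:generic} fails with probability at most $k\nu$. The union bound over all choices is at most $2T^2N^4\nu=2N^{-76}$.
\end{proof}

The next lemma shows that the reference run stays close to the true one. Because $f$ is convex, the two separate at a rate governed by $\|G\|$, and not by the much larger smoothness constant of $F$.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $t+h\le t_*$ and $N^{-2}\le b\le2N^6$. Suppose that $\|G^k\|\le b$ for $t\le k<t+h$, and that
\[
\xi:=N^7e^{8\eta bh}\|W_J\|_F\le\tfrac12 .
\]
Then $\|\wt W^k\|_F\le N^2$ and $\|G(\wt W^k)-G^k\|\le\xi$ for $t<k\le t+h$. Moreover $\|\Psi\wt\Psi^{-1}-I\|\le\xi$.
\end{lemma}
\begin{proof}
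Take two points $W,\wt W$ with matrices $G,\wt G$, and let $Z=W-\wt W$. Then
\[
\langle GW-\wt G\wt W,Z\rangle=\tfrac12\langle G+\wt G,ZZ^\top\rangle+\tfrac12\langle G-\wt G,WW^\top-\wt W\wt W^\top\rangle .
\]
The last term is nonpositive, by \eqref{eq:lift} and the monotonicity of $\nabla f$.

Put $Z^k=W^k-\wt W^k$ and $\Theta=e^{2\eta bh}$. We show by induction that $\|Z^k\|_F\le e^{2\eta b(k-t)}\|W_J\|_F$. This holds for $Z^{t+1}=M^tW_J$. If it holds for $k$, then $\|Z^k\|_F\le N^{-7}\xi$. So $\wt W^k$ lies in the ball of \eqref{eq:ball}, and $\|G(\wt W^k)-G^k\|\le N^{-3}\xi$. For $k<t+h$ the identity above gives
\[
\|Z^{k+1}\|_F\le\Big(\sqrt{1+\eta(2b+N^{-3})+4\eta^2N^{12}}+\nu N\Big)\|Z^k\|_F\le e^{2\eta b}\|Z^k\|_F .
\]

The matrices $M^k$, $\wt M^k$ and their inverses have norm at most $e^{2\eta b}$, and $\|M^k-\wt M^k\|\le\eta N^4\Theta\|W_J\|_F$. Telescoping gives $\|\Psi-\wt\Psi\|\le\eta hN^4\Theta^2\|W_J\|_F$. The last claim follows from $\|\wt\Psi^{-1}\|\le\Theta$ and $\eta h\le N^2\Theta$.
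\end{proof}

\subsection{Progress at an Arrival}\label{sec:progress}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We drop the index $t$. Let $\wh W=\binom{\wh U}{\wh V}$ be the truncation of $W$ to its top $s$ singular values, and let $\wh X=\wh U\wh V^\top$. Truncation multiplies $W$ on the right by a projection. So $\|X-\wh X\|_F\le N\tau^2$, $\|G\wh W\|_F\le\|GW\|_F$, and $\wh B=\wh U^\top\wh U-\wh V^\top\wh V$ has $\|\wh B\|\le N^{-15}$.

Assumption \eqref{eq:contra} implies $f(X^*)\le f(0)+1$, so $\|X^*\|_F\le3N^2$ by restricted strong convexity. By Lemma~\ref{lem:smooth}, $f(X^*+X-\wh X)\le f(X^*)+\epsilon/4$. The matrix $Z=X^*-\wh X$ has rank at most $s+r$. Restricted strong convexity between $X$ and $X+Z$ therefore gives
\begin{equation}\label{eq:rsc}
\tfrac34E\le-\langle\nabla f(X),Z\rangle-\tfrac{\rho^-}2\|Z\|_F^2 .
\end{equation}

Let $P$ project onto the orthogonal complement of the column space of $X^*$, and let $y=\|P\wh U\|_F^2$. We have $Z=(I-P)Z-P\wh U\wh V^\top$, and the first term has rank at most $r$. Hence
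\[
-\langle\nabla f(X),Z\rangle\le\lambda\sqrt r\,\|Z\|_F+\|GW\|_F\sqrt y\le\lambda\sqrt r\,\|Z\|_F+\frac E4+\frac{\lambda y}{\sqrt s}.
\]
Since $\wh U$ has rank at most $s$,
\[
\frac{y^2}s\le\|P\wh U\wh U^\top\|_F^2=\tr\big(P\wh U(\wh V^\top\wh V+\wh B)\wh U^\top P\big)\le\|Z\|_F^2+N^{-15}y .
\]
Thus $y\le\sqrt s\,\|Z\|_F+sN^{-15}$.

We may assume $\lambda\le N^6$, because $\rho^-E\le N^4$ makes the claim trivial otherwise. Then $\lambda y/\sqrt s\le\lambda\|Z\|_F+E/4$. Substituting in \eqref{eq:rsc},
\[
\frac E4\le2\lambda\sqrt r\,\|Z\|_F-\frac{\rho^-}2\|Z\|_F^2\le\frac{2r\lambda^2}{\rho^-}.
\]
Finally, $\rho^-E/(8r)\ge N^{-3}/8>N^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Suppose that $\D(t,t+h)\le\Delta$. Note that $\Delta\ge N^{-56}$ and $\eta\lambda h\le11K$.

\emph{The gradient is almost constant.} Let $t\le k\le t+h$ and $Z=W^k-W^t$. By \eqref{eq:lift} and Lemma~\ref{lem:stable},
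\begin{align*}
f(X^k)-f(X^t)-\langle\nabla f(X^t),X^k-X^t\rangle
&\le\omega+\langle G^tW^t,Z\rangle+\tfrac12\langle G^t,ZZ^\top\rangle\\
&\le\omega+\tfrac12\Delta+\lambda\|Z\|_F^2\le25K\Delta .
\end{align*}
Lemma~\ref{lem:smooth} gives $\|G^k-G^t\|^2\le50\rho^+K\Delta=5\cdot10^{-5}\lambda^2/K$. So for $t\le k<t+h$ we can write $M^k=I+\eta(G^t+H_k)$, noise included, with $\|H_k\|\le\zeta=0.01\lambda/\sqrt K$. Since $2\eta\zeta^2h\le0.01\lambda$, all parts of Lemma~\ref{lem:ray} apply in this window, with $G=G^t$.

\emph{The small column acquires a large Rayleigh quotient.} Let $\sigma_j\in[e^{-K},\tau]$ be the given singular value. Put $y_k=M^{k-1}\cdots M^tu_j$, so that $W^kq_j=\sigma_jy_k$. Consider the reference run for $J=\{j\}$ over
\[
h_1=1+\lceil10\ell/(\eta\lambda)\rceil\le h
\]
steps. Lemma~\ref{lem:shadow} applies with $b=1.01\lambda$, because $N^7e^{8.08(10\ell+1)}\tau\le\frac12$. Combining it with \eqref{eq:generic} for $k=1$ and then with Lemma~\ref{lem:ray}(a),
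\[
\|y_{t+h_1}\|=\|\Psi M^tu_j\|\ge\tfrac12\nu^2\|\wt\Psi\|\ge\tfrac13\nu^2\|\Psi\|\ge\tfrac13\nu^2e^{0.9\eta\lambda(h_1-1)}>e^{0.6\eta\lambda h_1}.
\]
The last inequality uses $e^{0.3\eta\lambda(h_1-1)}\ge\nu^{-3}$. By Lemma~\ref{lem:ray}(c), $R(y_k)>\lambda/2$ for some $k<t+h_1$.

\emph{It then grows too large.} By Lemma~\ref{lem:ray}(b) and (c),
\[
\log\|W^{t+h}q_j\|\ge-K-2\eta\lambda h_1+0.4\eta\lambda(h-h_1)\ge3K-25\ell\ge2K .
\]
This contradicts $\|W^{t+h}\|_F\le N^2$.
\end{proof}

\subsection{Separating the Arrivals}\label{sec:sep}

Call a step $t$ \emph{calm} if $t+N^{48}\le t_*$ and $\D(t,t+N^{48})\le N^{-80}$. In this subsection $h=N^{35}$.

\begin{lemma}[Growth after a calm step]\label{lem:calm}
Let $t$ be calm, and let $a<s$ be the number of singular values of $W^t$ that exceed $\tau$. Then $\sigma_{a+1}(W^t)<\exp(-N^{25})$. The increments $\delta_j=\log\sigma_j(W^{t+h})-\log\sigma_j(W^t)$ satisfy
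\begin{enumerate}
\item[(i)] $\delta_j\ge\delta_{j+1}-N^2$ for $a<j<s$;
\item[(ii)] $\delta_j\ge h\log\big(1+\eta\,\sigma_j(\nabla f(X^t))\big)-N^2\ge-N^2$ for $a<j\le s$;
\item[(iii)] $\delta_{a+1}\ge N^{12}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|G^tW^t\|_F^2\le N^{-80}/\eta=N^{-60}$. Lemma~\ref{lem:large}, applied with the number $\max\{\|G^t\|,N^{-2}\}$, shows that $\lambda:=\|G^t\|>N^{-2}$. For $K=N^{25}$, Lemma~\ref{lem:progress} has $\Delta\ge N^{-56}$ and $\lambda\Delta\ge N^{-58}$. Its conclusion is incompatible with calmness, so $W^t$ has no singular value in $[e^{-K},\tau]$. This is the first claim.

Take the reference run for $J=\{a+1,a+2,\dots\}$. For $h$ or $20h$ steps, Lemma~\ref{lem:shadow} applies with $b=N^6$ and $\xi\le\nu$. By Lemma~\ref{lem:stable} and \eqref{eq:ball}, $\|G^k-G^t\|\le N^{-28}$ during these steps. So $M^t,\wt M^{t+1},\dots,\wt M^{t+20h-1}$ all have the form $I+\eta(G^t+H)$ with $\|H\|\le\zeta=N^{-25}$. Lemma~\ref{lem:ray} applies to them, and the total loss in any Rayleigh quotient is at most $40\eta\zeta^2h\le\zeta$.

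Let $\wt\Psi$ and $\Pi$ correspond to $h$ steps. Define the nonincreasing sequence
\[
\beta_{a+i}=\log\sigma_i(\Pi\wt\Psi).
\]
We claim that
\begin{equation}\label{eq:beta}
|\delta_j-\beta_j|\le N^2/3\qquad(a<j\le s),
\end{equation}
which gives (i).

By Lemma~\ref{lem:shadow}, the singular values of $W^{t+h}=\Psi M^tW^t$ are within a factor $2$ of those of $\wt\Psi M^tW^t$. In the basis $q_1,q_2,\dots$, write the latter matrix as $[A_1\ A_2]$, where $A_1$ has $a$ columns. If $a>0$, then
\[
\|A_2\|\le e^{2N^{21}-N^{25}}\le\tau e^{-2N^{21}}\le\sigma_a(A_1),\qquad
[A_1\ A_2]=[A_1\ \Pi A_2]\begin{pmatrix}I&A_1^+A_2\\0&I\end{pmatrix},
\]
where $A_1^+$ is the pseudoinverse. The triangular factor and its inverse have norm at most $2$. The blocks $A_1$ and $\Pi A_2$ have orthogonal column spaces. Hence $\sigma_{a+i}(W^{t+h})$ is within a factor $4$ of $\sigma_i(\Pi\wt\Psi M^tW_J)$. This also holds for $a=0$.

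By \eqref{eq:generic} and submultiplicativity, for $k\le s-a$,
\[
\nu^{2k}\le\frac{\vol_k(\Pi\wt\Psi M^tW_J)}{\vol_k(\Pi\wt\Psi)\vol_k(W_J)}\le2^k .
\]
Dividing consecutive values of this ratio gives $|\delta_j-\beta_j|\le3s\ell$, and \eqref{eq:beta} follows.

For (ii), let $\lambda_j=\sigma_j(\nabla f(X^t))$. On the span of the top $j$ eigenvectors of $G^t$ the Rayleigh quotient is at least $\lambda_j$. By \eqref{eq:ray}, $\sigma_j(\wt\Psi)\ge(1+\eta(\lambda_j-2\zeta))^{h-1}$. The matrix $\Pi\wt\Psi$ differs from $\wt\Psi$ by a matrix of rank at most $a$. So $\beta_j\ge\log\sigma_j(\wt\Psi)\ge h\log(1+\eta\lambda_j)-2$.

For (iii), we first show that every nonzero $y$ in the column space of $\wt W^{t+h}$ has $R(y)\le\lambda/2$. By Lemma~\ref{lem:ray}(c), $y=\wt W^{t+h}c$ with $\|c\|\le e^{2\eta\lambda h}\|y\|/\tau$. If $R(y)>\lambda/2$, Lemma~\ref{lem:ray}(b) gives $\|\wt W^{t+20h}c\|\ge e^{7\eta\lambda h}\|y\|$. Since $\eta\lambda h\ge N^{13}$, this contradicts $\|\wt W^{t+20h}\|_F\le N^2$.

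Now let $v$ be a top unit eigenvector of $G^t$, and let $w=\wt\Psi v$. By Lemma~\ref{lem:ray}(a), $R(w)\ge0.99\lambda$ and $\|w\|\ge e^{\eta\lambda h/2}$. Any two vectors at angle $\vartheta$ have Rayleigh quotients that differ by at most $2\lambda\sin\vartheta$. Therefore $\|\Pi w\|\ge\|w\|/5$, and $\beta_{a+1}\ge N^{13}/2-2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Cut the steps before $t_*$ into \emph{epochs} of $h$ steps, the last one possibly shorter. An epoch is \emph{good} if its first step is calm, and \emph{bad} otherwise. A good epoch has full length. Within one epoch, each $\log\sigma_j$ with $j\le s$ changes by at most $2N^{21}$.

\emph{There are few bad epochs.} At most $N^{13}$ epochs start within $N^{48}$ steps of $t_*$. Each other bad epoch starts a window of $N^{48}$ steps on which $\D>N^{-80}$. Every step lies in at most $N^{13}$ such windows, and $\D(0,t_*)\le2N^3$. So there are at most $N^{97}$ bad epochs. The total variation of each $\log\sigma_j$ over all of them is at most $N^{119}$.

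\emph{There are not too many good epochs.} Consider
\[
\phi=\sum_{j\le s}\min\{\log\sigma_j(W),-N^{24}\}<0 .
\]
By \eqref{eq:init} and $s\le N/2$, initially $\phi\ge-N^{131}$. The bad epochs lower it by at most $N^{120}$ in total. In a good epoch, the terms with $j\le a$ stay at the cap $-N^{24}$ and the others stay below it. By Lemma~\ref{lem:calm}(ii) and (iii), $\phi$ then rises by at least $N^{12}/2$. So there are at most $N^{120}$ good epochs, and $t_*\le2N^{155}<T$. Consequently $\sigma_s(W^{t_*})\ge\tau/2$, and all the $t_j$ exist.

\emph{Separation is created near the origin.} We show that at some epoch boundary $t_0<t_1$,
\begin{equation}\label{eq:gap}
\log\sigma_j(W^{t_0})-\log\sigma_{j+1}(W^{t_0})\ge N^{126}\qquad\text{for all }j<s .
\end{equation}
Under (B), take $t_0=0$. Under (A), take $t_0=N^{148}$. Since $\|G(0)\|\le N$, induction and \eqref{eq:ball} give, for all $k\le t_0$,
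\[
\|W^k\|\le\alpha e^{2\eta Nk}\le\sqrt\alpha,\qquad\|M^k-I-\eta G(0)\|\le2\nu N .
\]
In particular $t_0<t_1$. Let $g_j=t_0\log(1+\eta\sigma_j(\nabla f(0)))$ and $x_j=\log\sigma_j(W^{t_0})-\log\sigma_j(W^0)$.

Apply Lemma~\ref{lem:calm}(ii), with $a=0$, to the good epochs among the first $N^{113}$. Accounting for the bad ones as above, we get $x_j\ge g_j-N^{120}$. Submultiplicativity of $\vol_j$ gives $\sum_{i\le j}x_i\le\sum_{i\le j}g_i+1$. Together these imply $x_j\le g_j+N^{121}$. By (A), $g_j-g_{j+1}\ge N^{127}/2$. As $\sigma_j(W^0)\ge\sigma_{j+1}(W^0)$, we obtain \eqref{eq:gap}.

\emph{Separation persists.} Fix $j<s$. A good epoch that starts before $t_j$ has $a<j$. By Lemma~\ref{lem:calm}(i), it lowers $\log\sigma_j-\log\sigma_{j+1}$ by at most $N^2$. We subtract from \eqref{eq:gap} the losses in good epochs, in bad epochs, and in one incomplete epoch. At step $t_j$ the difference is then still at least
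\[
N^{126}-N^{122}-2N^{119}-4N^{21}\ge N^{125}.
\]
Since $\sigma_j(W^{t_j})\le1$, the lemma follows.
\end{proof}

\subsection{Corollaries}

Condition (A) is easy to verify for random data. The following lemma is proved in Appendix~\ref{app:gap}.

\begin{lemma}[Gaps of random matrices]\label{lem:gap}
Let the random matrix $Y\in\R^{m\times n}$ have a density $\varphi$ whose weak gradient satisfies $\int\|\nabla\varphi\|_F\le\gamma$. Then for $s\le\min\{m,n\}$ and $x>0$,
\[
\Pr\Big[\min_{j<s}\big(\sigma_j(Y)-\sigma_{j+1}(Y)\big)\le x\Big]\le s^{3/2}\gamma x .
\]
\end{lemma}

For example, adding to $f$ a linear term with independent $\mathcal N(0,\delta^2)$ coefficients gives $\gamma\le\sqrt{mn}/\delta$ for $Y=\nabla f(0)$. So (A) holds with high probability once $N$ is a large enough polynomial in $m+n$ and $1/\delta$. In Gaussian matrix sensing no change of $f$ is needed.

\begin{corollary}[Matrix recovery]\label{cor:sensing}
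Let $X^*$ have rank at most $r$ and $\|X^*\|_F=1$, and let $0<\epsilon<1$. Put $N=\lceil N_0(m+n)^7/\epsilon\rceil$ and $s=\lceil3Cr\log^3N\rceil$. Let
\[
f(X)=\frac1{2L}\sum_{i=1}^L\langle A_i,X-X^*\rangle^2,\qquad C'(m+n)s\le L\le mn,
\]
where the $A_i$ are independent standard Gaussian matrices and $C'$ is a large absolute constant. Run Algorithm~\ref{alg:gd} with the parameters of Theorem~\ref{thm:main}, any width $d\ge s$, and any $W^0$ satisfying \eqref{eq:init}. With probability $1-O(1/(m+n))$, some iterate has $f(X^t)\le\epsilon$, and the first such iterate satisfies
\[
\|X^t-X^*\|_F^2\le9\epsilon .
\]
\end{corollary}
\begin{proof}
The bounds on $L$ imply $s\le\min\{m,n\}$. By \cite[Theorem 2.3]{CP11}, a Gaussian map with at least a large constant times $(m+n)k$ measurements has restricted isometry constant at most $1/2$ at rank $k$, except with probability $e^{-\Omega(L)}$. Taking $k=s+r$, we may use $\rho^+=3/2$ and $\rho^-=1/2$. We also get $\|\nabla f(0)\|\le3/2$, so $\|\nabla f(0)\|_F\le N$.

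To check (A), write $Y=-L\nabla f(0)=yX^*+Z$ with $Z\perp X^*$. Here $y$ is $\chi^2_L$-distributed. Given $y$, the matrix $Z$ is Gaussian with covariance $yI$ in dimension $mn-1$. The density of $Y$ is thus
\[
\varphi\propto y^{(L-mn-1)/2}\exp\Big(-\frac y2-\frac{\|Z\|_F^2}{2y}\Big)\qquad(y>0).
\]
Differentiating and using $\mathbb E[1/y]=1/(L-2)$ gives $\mathbb E\|\nabla\log\varphi\|_F\le3mn$. The weak gradient has no boundary term, because the density of $y$ vanishes at $0$. By Lemma~\ref{lem:gap} with $x=L/N$, condition (A) fails with probability at most $(m+n)^6/N$.

Theorem~\ref{thm:main} now shows that the first iterate with $f(X^t)\le\epsilon$ exists and is within $N^{-100}$ of a matrix $\wh X$ of rank less than $s$. Then $\frac14\|\wh X-X^*\|_F^2\le f(\wh X)\le2\epsilon$, and the triangle inequality finishes the proof.
\end{proof}

\section{Analysis of Rank-Incremental Descent}\label{sec:stair}
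\subsection{Overview and Main Theorem}

Two of the three logarithms in Theorem~\ref{thm:main} come from the time a new column needs to grow, and a line search removes them. The third comes from a geometric decrease down to $\epsilon$. To remove it, we observe that at a stationary point a singular value of $X^*$ contributes to the error only while the gradient is large compared with it.

\begin{theorem}\label{thm:stair}
If $s\ge4\kappa r$, then Algorithm~\ref{alg:stair} satisfies $f(X_s)\le f(X^*)$ for every $X^*$ of rank at most $r$.
\end{theorem}

\subsection{Progress Lemma and Theorem Proof}

The case $X^*=0$ is trivial. Otherwise write its singular value decomposition as $X^*=\sum_ia_iu_iv_i^\top$ with $a_i>0$, and define
\[
\psi(\lambda)=\sum_ia_i\max\{0,\ \lambda-\rho^-a_i/2\}.
\]

\begin{lemma}\label{lem:psi}
If $W$ has width at most $s$ and $\nabla F(W)=0$, then $f(X)-f(X^*)\le\psi(\|\nabla f(X)\|)$.
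\end{lemma}
\begin{proof}
Let $P$ and $Q$ project onto the orthogonal complements of the column spaces of $U$ and $V$. Then $PX=0$ and $XQ=0$, and stationarity says that $\nabla f(X)=P\nabla f(X)Q$. Put $\lambda=\|\nabla f(X)\|$ and $c_i=\|Pu_i\|\|Qv_i\|\in[0,1]$. We have $\langle\nabla f(X),X-X^*\rangle\le\lambda\sum_ia_ic_i$, and
\[
\|X-X^*\|_F^2\ge\frac{\|PX^*\|_F^2+\|X^*Q\|_F^2}2=\sum_ia_i^2\,\frac{\|Pu_i\|^2+\|Qv_i\|^2}2\ge\sum_ia_i^2c_i .
\]
By restricted strong convexity, $f(X)-f(X^*)\le\sum_ic_ia_i(\lambda-\rho^-a_i/2)\le\psi(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Let $E_j=f(X_j)-f(X^*)$ and $\lambda_j=\|\nabla f(X_j)\|$, and suppose that $E_s>0$. The line search gives $E_j-E_{j+1}\ge\lambda_j^2/(2\rho^+)$. The function $\psi$ is strictly increasing where it is positive. By Lemma~\ref{lem:psi}, $\psi^{-1}(x)\le\lambda_j$ for $0<x\le E_j$. Therefore
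\[
\frac s{2\rho^+}\le\sum_{j<s}\frac{E_j-E_{j+1}}{\lambda_j^2}\le\int_{E_s}^{E_0}\frac{dx}{\psi^{-1}(x)^2}<\int_0^\infty\frac{\psi'(\lambda)}{\lambda^2}\,d\lambda=\sum_ia_i\cdot\frac2{\rho^-a_i}\le\frac{2r}{\rho^-}.
\]
So $s<4\kappa r$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{$\Omega(\kappa r)$ lower bound for a small initialization}
Up to logarithms, the width in Theorem~\ref{thm:main} cannot be reduced. We use the standard device of hiding a direction from the gradient oracle \cite{NY83}.

\begin{lemma}
Fix $\kappa\ge1$, $r$, and $d\le\kappa r/8$. Let $m=n$ be large and $N=2n$, and fix $W^0$ of width $d$ with $\|W^0\|\le\alpha$. There are a $1$-strongly convex, $\kappa$-smooth function $f$ satisfying (A) and a matrix $X^*$ of rank $r$ with the following property. With the parameters of Theorem~\ref{thm:main} and with probability $1-o(1)$, Algorithm~\ref{alg:gd} has $f(X^t)\ge f(X^*)+r/8$ for all $t\le T$.
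\end{lemma}
\begin{proof}
Let $\Lambda=\diag(1+i/n)_{i\le n}$, let $X^*$ be a uniformly random orthogonal projection of rank $r$, and set
\[
f_0(X)=\frac\kappa2\|X\|_F^2-\langle\Lambda,X\rangle,\qquad f(X)=f_0(X)-\frac{\kappa-1}2\max\Big\{0,\ \frac{\langle X^*,X\rangle}{\sqrt r}-\frac1{8\kappa}\Big\}^2 .
\]
The function $f$ has the stated curvature, $\nabla f(0)=-\Lambda$, and $f(X^*)\le-3r/8$.

Run the algorithm on $f_0$. The iterates are independent of $X^*$. With high probability, Lemma~\ref{lem:stable} with $s=d$ gives $f_0(X^t)\le1$, and hence $\|X^t\|_F\le6\sqrt d$. Given such a matrix of rank at most $d$, concentration on the sphere shows that $\langle X^*,X^t\rangle<1/(8\kappa)$ except with probability $e^{-\Omega(n)}$. So with probability $1-o(1)$ the runs on $f$ and $f_0$ coincide, and $f(X^t)=f_0(X^t)\ge-2d/\kappa\ge-r/4$ throughout. By averaging, this holds for some fixed $X^*$.
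\end{proof}

\subsection{$\Omega(\kappa^2r)$ lower bound for an arbitrary initialization}
For completeness we give a rectangular version of the examples in \cite{AS20,Zha22}. It shows that Theorems~\ref{thm:main} and~\ref{thm:stair} cannot be deduced from an absence of bad local minima.

\begin{lemma}
Let $1\le d<\kappa^2r/16$ and $\kappa\geq1$. There are a quadratic $f$ with condition number $\kappa$, a matrix $X^*$ of rank $r$, and a matrix $Y$ of rank $d$, with $f(X^*)<f(Y)$, such that the following holds. Every continuous path of matrices of rank at most $d$ from $Y$ to a point of smaller value passes through a point of value at least $f(Y)+1/8$.
\end{lemma}
\begin{proof}
Let $P=\diag(I_r,0)$, $Y=\diag(0,I_d)$, $X^*=\frac\kappa4P$ and $S=(X^*-Y)/\|X^*-Y\|_F$. Define
\[
f(Y+Z)=-\frac\kappa4\langle P,Z\rangle+\frac\kappa2\|Z\|_F^2-\frac{\kappa-1}2\langle S,Z\rangle^2 .
\]
Then $f(Y)=0$ and $f(X^*)=\frac12(d-\kappa^2r/16)<0$.

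Let $X$ have rank at most $d$, off-diagonal blocks $B_1,B_2$, and lower right block $A$ with $\|A-I\|_F\le1/2$. Its upper left block must be $B_1A^{-1}B_2$, whose trace is at most $\|B_1\|_F^2+\|B_2\|_F^2$. Since $S$ is block diagonal,
\[
f(X)\ge\frac\kappa4\big(\|B_1\|_F^2+\|B_2\|_F^2\big)+\frac12\|A-I\|_F^2 .
\]
A path to a negative value must therefore cross $\|A-I\|_F=1/2$, where $f\ge1/8$.
\end{proof}

\begin{thebibliography}{GWB+17}\small
\bibitem[ACHL19]{ACHL19} S. Arora, N. Cohen, W. Hu, and Y. Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.
\bibitem[AS20]{AS20} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.
\bibitem[AS21]{AS21} K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. \emph{ICLR}, 2021.
\bibitem[AS22]{AS22} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.
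\bibitem[CP11]{CP11} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57(4), 2011.
\bibitem[DHL18]{DHL18} S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[GWB+17]{GWB17} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem[HJ91]{HJ91} R. Horn and C. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem[JBAS10]{JBAS10} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 20(5), 2010.
\bibitem[JGN+17]{JGN17} C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
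\bibitem[JLL+23]{JLL23} J. Jin, Z. Li, K. Lyu, S. Du, and J. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
\bibitem[JNJ18]{JNJ18} C. Jin, P. Netrapalli, and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem[LLL21]{LLL21} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem[LMW26]{LMW26} H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[LMZ18]{LMZ18} Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem[NY83]{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
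\bibitem[SGS11]{SGS11} S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. \emph{ICML}, 2011.
\bibitem[SS21]{SS21} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. \emph{NeurIPS}, 2021.
\bibitem[SSX23]{SSX23} M. Soltanolkotabi, D. St\"oger, and C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. \emph{COLT}, 2023.
\bibitem[SZ24]{SZ24} D. St\"oger and Y. Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. Preprint, 2024.
\bibitem[UV15]{UV15} A. Uschmajew and B. Vandereycken. Greedy rank updates combined with Riemannian descent methods for low-rank optimization. \emph{SampTA}, 2015.
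\bibitem[Zha22]{Zha22} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
\begin{proof}
The proof uses $\|W^0\|\le\alpha$, $\|\Xi^k\|\le N$, $\rho_s^-\ge1/N$ and the other bounds in terms of $N$. It does not use the particular value of $s$.

We argue by induction on $t\le\bar t$. Assume that $\|W^k\|_F\le N^2/4$ for all $k<t$. For these $k$ we have $\|M^k-I\|\le N^{-14}+\nu N$. This gives the claim about singular values. It also shows that $W^t$ lies in the ball of \eqref{eq:ball} and that $\sigma_{s+1}(W^t)\le2\tau$.

The gradient part of step $k$ lowers $F$ by at least $\frac\eta2\|G^kW^k\|_F^2$. The noise then moves the point by at most $\nu N^3$ and changes $F$ by at most $\nu N^{11}$. Since $T\nu N^{11}\le\omega$, summing gives the inequality for $F$ up to step $t$. The inequality for distances follows by Cauchy--Schwarz.

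Truncate $W^t$ to rank $s$, and let $\wh X$ be the corresponding product. Then $\|X^t-\wh X\|_F\le4N\tau^2$, and
\[
f(0)+1-\tfrac12\D(0,t)\ge f(\wh X)\ge f(0)-N\|\wh X\|_F+\frac{\|\wh X\|_F^2}{2N}.
\]
Hence $\D(0,t)\le2N^3$ and $\|X^t\|_F\le4N^2$.

Let $S=\diag(I_m,-I_n)$. Then $B=W^\top SW$ and $GS+SG=0$. The terms of first order in $\eta$ therefore cancel, and
\[
\|B^{k+1}-B^k\|_F\le\eta^2\|G^kW^k\|_F^2+\nu N^6 .
\]
Thus $\|B^t\|_F\le N\alpha^2+2\eta N^3+\omega\le N^{-15}$. Finally,
\[
\|W^t\|_F^4\le N\|(W^t)^\top W^t\|_F^2=N\big(\|B^t\|_F^2+4\|X^t\|_F^2\big)\le65N^5 .
\]
So $\|W^t\|_F\le N^2/4$, which completes the induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
Fix $j<s$. The function $S(Y)=\sigma_1(Y)+\dots+\sigma_j(Y)$ is convex and $\sqrt j$-Lipschitz. It is smooth on the open set of full measure where the singular values are distinct and positive.

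At such a point, let $u_i,v_i$ be the singular vectors and $g=\sigma_j-\sigma_{j+1}$. Moving by $x$ in the unit direction $(u_jv_{j+1}^\top+u_{j+1}v_j^\top)/\sqrt2$ increases $S$ by $x^2/(2g)+O(x^4)$. By convexity, the Laplacian of $S$ at this point is at least $1/g$.

The distributional Laplacian of a convex function is a nonnegative measure. So for smooth, compactly supported $\varphi\ge0$,
\[
\int\frac\varphi g\le-\int\langle\nabla\varphi,\nabla S\rangle\le\sqrt j\int\|\nabla\varphi\|_F .
\]
By approximation in $W^{1,1}$ and Fatou's lemma, the outer inequality holds for the given density. Markov's inequality gives $\Pr[g\le x]\le\sqrt j\,\gamma x$, and we sum over $j$.
\end{proof}

\end{document}
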